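# The EMS Algorithm for Supervised Singular Value Decomposition and Its Exponential Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supervised singular value decomposition (SupSVD) model is fitted by an expectation-maximization-standardization (EMS) algorithm started from the ordinary SVD. We determine the worst-case convergence rate of this algorithm. For rank $r$ and well-conditioned data on which the iteration is defined, the smallest squared gradient norm among the first $T$ iterates is at most of order $r/\log T$. This order is attained, in dimension of order $r\sqrt{\log T}$, by likelihoods whose local maxima are all global. Reaching a small gradient norm $\varepsilon$ therefore takes $\exp\{\Theta(r/\varepsilon^2)\}$ iterations in the worst case. The slowdown also occurs on typical data. In a correctly specified rank-one model with a weak signal and many supervision variables, we derive the limiting distribution of the error of the iterates. The maximum likelihood estimator is consistent there, yet for any $a<1/2$ the model can be chosen so that $\exp(n^a)$ iterations return an asymptotically uniform direction. Adding one conditional maximization step improves the worst-case rate to $r/T$.

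*Keywords:* EM algorithm; Iteration complexity; Lower bound; Reduced rank regression; SupSVD.

# 1 Introduction

Latent variable models are usually analyzed through their maximum likelihood estimator (MLE) and fitted with the EM algorithm (Dempster et al., 1977). The theory describes the computed estimate only if the algorithm approaches the MLE in a feasible number of steps. Spurious local maxima are the best-known obstacle. We show that a Gaussian model with closed-form EM steps can defeat the algorithm without them.

The model is the SupSVD model of Li et al. (2014). An $n\times p$ data matrix $X$ and an $n\times q$ supervision matrix $Y$ satisfy

$$X=UV^T+E,\qquad U=YB+F. \tag{1}$$

Here $V$ is $p\times r$, and the rows of $F$ and $E$ are independent with distributions $\mathcal N_r(0,\Sigma)$ and $\mathcal N_p(0,\sigma^2I)$. Taking $B=0$ gives principal component analysis, and taking $\Sigma=0$ gives reduced rank regression (RRR). Li et al. fit the model by the EMS algorithm, which is EM followed by a change to an equivalent parameter. Their Proposition 2 asserts convergence to a stationary point without giving a rate. They also report fast convergence and little sensitivity to initial values in their experiments.

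We ask how far that proposition can be strengthened. For well-conditioned data on which the iteration is defined, Theorem 1 gives the rate $r/\log T$ for the squared gradient norm. Theorem 2 shows that no better dimension-free rate holds. In its examples the algorithm starts from the recommended SVD value, and the MLE is given by one eigen-decomposition.

Theorem 3 shows the statistical cost. It concerns a rank-one model with fixed $p$ and growing $q$, whose signal is too weak for the SVD but strong enough for the MLE. Within an explicit range of such models, the iterate at time $t_n$ is consistent if and only if $\log t_n$ is of larger order than an explicit quantity $L_n$. This quantity can be almost as large as $\sqrt n$.

Much is known about slow convergence of EM. Small variance components slow down the standard augmentation of a mixed model (Meng and van Dyk, 1998), and our mechanism is of this kind. Dwivedi et al. (2020) establish polynomial slowdowns in over-specified mixtures, and Jin et al. (2016) exhibit bad local maxima. Xu et al. (2024) construct initial values that trap gradient EM for an exponentially long time, in a region where the gradient is exponentially small. The preprint arXiv:2612.34252 obtains exponential escape times for linearized population EM near a saddle point. In our Theorem 2, by contrast, the gradient stays inverse-polynomially large for an exponentially long time.

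The closest general results come from mirror descent. Kunstner et al. (2021) prove an $O(1/T)$ rate for EM in exponential families, measured by the Kullback–Leibler divergence between successive complete-data distributions. Our upper bound begins with the same telescoping argument. Chen et al. (2024) show that Bregman methods can stall arbitrarily long near non-stationary boundary points, even from well-behaved starts. These works give neither matching exponential bounds for an EM algorithm nor a limit law on an exponential time scale, and we know of no earlier result of either kind.

Section 2 rewrites the algorithm and describes the likelihood. Section 3 gives the worst-case rate and a faster variant. Section 4 treats random data, Section 5 gives a small example, and Section 6 discusses the scope of the results. All proofs are in the Supplement.

# 2 The EMS Algorithm

Section 2.1 expresses the iteration through sample moments. Section 2.2 identifies data for which the MLE is explicit. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

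## 2.1 An Equivalent Form of the Iteration

Let $1\le r<p$. An invertible transformation of the columns of $Y$ only reparameterizes $B$, so we assume $Y^TY=nI$. Define

$$C=Y^TX/n,\qquad D=C^TC,\qquad S=X^TX/n,\qquad R=S-D.$$

Thus $D$ and $R$ are the fitted and residual covariance matrices. For $\theta=(B,V,\Sigma,\sigma^2)$ with $V^TV=I$, put

$$W=\Sigma+\sigma^2I,\quad K=\Sigma W^{-1},\quad M=B^TB+\Sigma,\quad Z=V^TRV+(CV-B)^T(CV-B).$$

The log likelihood per observation, $\ell$, satisfies

$$-2\ell(\theta)=p\log2\pi+(p-r)\log\sigma^2+\log\det W+\frac{\operatorname{tr}S-\operatorname{tr}V^TSV}{\sigma^2}+\operatorname{tr}(W^{-1}Z). \tag{2}$$

**E Step.** Given $X$, the matrix $U$ has mean $YB(I-K)+XVK$ and independent rows with covariance $\sigma^2K$.

**M Step.** Substituting these moments into equations (10)–(13) of Li et al. gives

$$\begin{aligned}
\hat B&=B(I-K)+CVK, & \hat\Sigma&=\sigma^2K+KV^TRVK,\\
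\hat M&=\hat B^T\hat B+\hat\Sigma, & N&=C^T\hat B+RVK,\\
\hat V&=N\hat M^{-1}, & p\hat\sigma^2&=\operatorname{tr}S-\operatorname{tr}(N\hat M^{-1}N^T).
\end{aligned}\tag{3}$$

Here $\hat M$ and $N$ are the conditional expectations of $U^TU/n$ and $X^TU/n$.

**S Step.** The next iterate is $(\hat BA,\ \hat VA^{-T},\ A^T\hat\Sigma A,\ \hat\sigma^2)$, where the invertible matrix $A$ makes the loadings orthonormal and the latent covariance diagonal. This requires $\operatorname{rank}N=r$, in which case we call the step *defined*. Signs, column order and ties affect only the choice of an equivalent parameter, and play no role below.

We always use the initial value recommended by Li et al. The columns of $V_0$ are $r$ leading eigenvectors of $S$, and

$$B_0=CV_0,\qquad \Sigma_0=\operatorname{diag}(V_0^TRV_0),\qquad p\sigma_0^2=\operatorname{tr}S-\operatorname{tr}V_0^TSV_0. \tag{4}$$

We assume $\Sigma_0\succ0$ and $\sigma_0^2>0$. When $r=1$ we write $(b,v,\lambda)$ for $(B,V,\Sigma)$.

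## 2.2 Connection with Reduced Rank Regression

We maximize the likelihood over $\Sigma\succeq0$, so that the RRR model is included. Let $p\sigma_*^2$ equal $\operatorname{tr}S$ minus the sum of the $r$ largest eigenvalues of $D$. Our examples satisfy

$$\|R\|<\sigma_*^2. \tag{A}$$

**Proposition 1** *For fixed orthonormal $V$, the likelihood has a unique local maximizer in the other parameters, and it is global. It is given by*

$$B=CV,\qquad \Sigma=(V^TRV-\sigma^2I)_+,\qquad p\sigma^2=\operatorname{tr}S-\operatorname{tr}V^TSV+\sum_{j=1}^r\min(y_j,\sigma^2), \tag{5}$$

*where the $y_j$ are the eigenvalues of $V^TRV$ and $(\cdot)_+$ is the positive part. Under (A), every local maximizer of $\ell$ is global, has $\Sigma=0$, and has $V$ spanning a leading eigenspace of $D$.*

# 3 Iteration Complexity

We measure stationarity by

$$G(\theta)^2=\|\partial_B\ell\,M^{1/2}\|_F^2+\|\partial_V\ell\,M^{-1/2}\|_F^2+4\|M^{1/2}\,\partial_\Sigma\ell\,\Sigma^{1/2}\|_F^2+p^{-1}(\partial_{\sigma^2}\ell)^2,$$

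where $V$ is unconstrained in the differentiation. This is the squared Euclidean norm of the gradient with respect to $B$, $V$, a square-root factor of $\Sigma$, and $\sqrt p\,\sigma^2$, once the latent scores are scaled to have second moment $I$. The square-root factor makes $G$ vanish at boundary maximizers.

Call the data *$\Lambda$-regular* if $\|S\|\le\Lambda$, $\sigma_0^2\ge1/\Lambda$ and $\Sigma_0\succeq I/\Lambda$.

**Theorem 1** *Suppose that the data are $\Lambda$-regular and that the first $T\ge2$ EMS steps from (4) are defined. Then*

$$\min_{t<T}G(\theta_t)^2\le \frac{c_\Lambda\, r}{\log T},$$

*where $c_\Lambda$ depends only on $\Lambda$.*

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all $r\ge1$ and $T\ge2$ there are centered, $8$-regular data satisfying (A), with $p=q=O(r\sqrt{\log T})$ and $n=p+r+1$, on which every EMS step from (4) is defined and*

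$$G(\theta_t)^2\ge\frac{c\,r}{\log T},\qquad \max\ell-\ell(\theta_t)\ge\frac r{50}\qquad\text{for all }t<T.$$

For $\Lambda\ge8$ and small $\varepsilon$, the worst-case number of iterations needed to reach $G\le\varepsilon$ is therefore $\exp\{\Theta(r/\varepsilon^2)\}$. In rank one, the log likelihood per observation can stay a fixed amount below its maximum for $\exp(cp^2)$ iterations. The eigenvalues of $M_t$ lie in $[16/25,11/8]$ in these examples, so the weights $M^{\pm1/2}$ in $G$ are not responsible.

The cause is visible in (3). The coefficient $B$ moves toward $CV$ with step size $K$, and the algorithm itself drives $K$ to zero. In the examples, the first $T$ step sizes sum to $O(\log T)$.

The remedy is to update $B$ from the observed likelihood, as in the ECME algorithm of Liu and Rubin (1994).

**Algorithm 1** EMS with a Conditional Maximization Step

1. Set $V=V_0$.
2. Compute $(B,\Sigma,\sigma^2)$ from (5), and record the result as the current iterate.
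3. Replace $V$ by an orthonormal basis of the columns of $N=DV+RVK$, and return to step 2.

**Proposition 2** *Suppose that the data are $\Lambda$-regular and that $N$ has rank $r$ in the first $T$ steps of Algorithm 1. Then its iterates satisfy $\min_{t<T}G(\theta_t)^2\le c_\Lambda r/T$. Under (A), Algorithm 1 is the block power method for $D$.*

# 4 Asymptotic Analysis

We now show that the slowdown occurs with probability tending to one under Model (1). Let $r=1$, and let $\rho_-\le\rho_+$ be the extreme eigenvalues of $R$. Put

$$\gamma=1-\frac{\rho_+}{\sigma_*^2},\qquad J=\frac{\|D\|\lambda_0}{\sigma_0^2|b_0|^2}.$$

We use a second condition on the data,

$$4\,\frac{|b_0|^2}{\|S\|}\,\frac{\sigma_0^2}{\sigma_0^2+\lambda_0}\ \ge\ 1-\frac{\rho_-}{\rho_+}. \tag{B}$$

The first result is deterministic. Angles are taken between lines.

**Proposition 3** *Assume (A) and (B), and let $D\succ0$ have condition number $1+\delta$. Then every EMS step from (4) is defined, and*

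$$\tan\angle(v_t,v_0)\le4\delta\{1+3\gamma^{-1}\log(1+Jt)\}$$

*whenever the right side is at most $1/2$.*

Now fix $p\ge2$ and let $n\to\infty$. The matrix $Y$ is deterministic, and $X$ follows (1) with parameters $(b_*,v_*,\lambda_*,1)$, where $|v_*|=1$. Put $\alpha=q/n$ and $\beta=|b_*|^2$. Writing $x\ll y$ for $x/y\to0$, we assume

$$\frac{\sqrt q}{n}\ll\beta\ll\frac1{\sqrt n},\qquad 0\le\lambda_*\ll\frac1{\sqrt n},\qquad L_n:=\Big(1-\frac1p\Big)\frac{\alpha^2}{\beta}\gg\log n. \tag{6}$$

For example, take $q=\lfloor n^{1-4\epsilon}\rfloor$, $\beta=n^{-1/2-\epsilon}$ and $\lambda_*=1/n$, with $0<\epsilon<1/14$. Then $L_n$ is of order $n^{1/2-7\epsilon}$.

**Theorem 3** *Assume (6).*

*(a) With probability tending to one, every local maximum of the likelihood is global. The angle between the maximum likelihood loading and $v_*$ tends to zero in probability.*

*(b) Let $t_n\ge1$ be integers with $(\log t_n)/L_n\to s\in[0,\infty]$. The EMS iterates from (4) satisfy*

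$$\angle(v_{t_n},v_*)\ \to_d\ \arctan(e^{-s}\tan\vartheta),$$

*where $\vartheta$ is the angle between a fixed line and a uniformly random line in $\mathbb R^p$.*

Passing to subsequences shows that $v_{t_n}$ is consistent if and only if $(\log t_n)/L_n\to\infty$. Li et al. stop the algorithm when the log likelihood increases by less than $10^{-5}$. The next result covers this rule and far stricter ones.

**Corollary 1** *Assume (6). Stop EMS when $n\ell$ first increases by less than $\zeta_n\in(0,1]$, where $\log(1/\zeta_n)\ll L_n$. Then the angle between the returned loading and the SVD loading tends to zero in probability. The line spanned by the returned loading is asymptotically uniform.*

# 5 A Numerical Example

The effect is present with four observations. Let $Y$ have columns $(1,1,-1,-1)^T$ and $(1,-1,1,-1)^T$, and let

$$X=Y\operatorname{diag}(\sqrt{1.0001},\,1)+8^{-1/2}(1,-1,-1,1)^T(1,1).$$

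Then $D=\operatorname{diag}(1.0001,1)$, every entry of $R$ is $1/8$, and $\sigma_*^2=5/8$. Also $|b_0|\ge1$, $0<\lambda_0\le1/4$ and $\sigma_0^2\ge1/2$. Hence (A) and (B) hold, with $\delta=10^{-4}$, $\gamma=3/5$ and $J<1$.

The maximum likelihood loading is $(1,0)^T$, and the SVD loading is more than $44.98^\circ$ from it. For $t\le10^{100}$, Proposition 3 gives $\tan\angle(v_t,v_0)\le0.461$, which is an angle below $24.8^\circ$. After $10^{100}$ iterations in exact arithmetic, EMS is therefore still more than $20^\circ$ from the MLE. Algorithm 1 divides the tangent of the error by $1.0001$ at each step, so it is within $1^\circ$ after $41{,}000$ steps.

# 6 Discussion

The convergence statement for EMS can be given a rate, but the best rate over regular data is logarithmic. Theorem 3 shows that this can make the computed estimate inconsistent even though the MLE is consistent and easy to find.

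The lower bounds concern the algorithm with its recommended start. They use data with $q\ge p$ whose MLE lies on the RRR boundary, although the true latent variance may be positive. They do not conflict with the fixed-dimension asymptotics of Li et al., or with the speed observed in their examples. In practice, a small likelihood increment is weak evidence of convergence when the fitted $\Sigma$ is nearly singular, and Algorithm 1 is a simple safeguard.

# Supplement: Proofs and Technical Details

## A Proof of Proposition 1

Fix $V$. By (2), a local maximizer has $B=CV$. Write $\pi=\sigma^{-2}$ and $W^{-1}=\pi I-\Delta$, where $0\preceq\Delta\prec\pi I$. Up to a constant,

$$2\ell=(p-r)\log\pi+\log\det(\pi I-\Delta)-\pi(\operatorname{tr}S-\operatorname{tr}V^TDV)+\operatorname{tr}(\Delta V^TRV).$$

This function is strictly concave on a convex set.

The last equation in (5) has a unique positive solution, because its right side is at least $p\sigma_0^2$ and has slope at most $r<p$. At (5) the derivative in $\pi$ vanishes. The derivative in $\Delta$ is $V^TRV-W\preceq0$, and its product with $\Delta$ is zero. This proves the first claim.

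Under (A), the solution is $\Sigma=0$ and $p\sigma^2=\operatorname{tr}S-\operatorname{tr}V^TDV$, since this value of $\sigma^2$ is at least $\sigma_*^2>\|R\|$. The maximized value is

$$\text{const}-\tfrac p2\log(\operatorname{tr}S-\operatorname{tr}V^TDV). \tag{7}$$

The conditional maximizer is continuous in $V$, so a local maximizer of $\ell$ locally maximizes $\operatorname{tr}V^TDV$. Its column space is then invariant under $D$. It is a leading eigenspace, since otherwise rotating one eigenvector toward an omitted one with a larger eigenvalue would increase the trace. ∎

## B Details of the Iteration

The first lemma limits how fast the latent covariance can shrink.

**Lemma 1** *Let $H=B\Sigma^{-1}B^T$. For $t\ge1$, as long as the steps are defined, $\Sigma_t\succ0$ and*

$$V_tM_tV_t^T\preceq S,\qquad p\sigma_t^2=\operatorname{tr}S-\operatorname{tr}M_t\ge p\sigma_0^2,\qquad \|H_t\|\le\|H_0\|+t\|D\|/\sigma_0^2.$$

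PROOF. The S step preserves $VMV^T$ and $H$. The matrix $\begin{pmatrix}S&N\\N^T&\hat M\end{pmatrix}$ is a conditional second moment matrix. Hence $\hat V\hat M\hat V^T=N\hat M^{-1}N^T\preceq S$. This matrix has rank $r$, so its trace is at most $\operatorname{tr}V_0^TSV_0$. The first two displayed claims follow.

Let $\Omega=\sigma^2K$. Then $\hat\Sigma\succeq\Omega\succ0$, and

$$\Omega^{-1}=\Sigma^{-1}+\sigma^{-2}I,\qquad \hat B\Omega^{-1}=B\Sigma^{-1}+\sigma^{-2}CV.$$

For every $x$,

$$x^T\hat B\hat\Sigma^{-1}\hat B^Tx\le\max_z\{2x^T\hat B\Omega^{-1}z-z^T\Omega^{-1}z\}\le x^THx+\sigma^{-2}|V^TC^Tx|^2.$$

The last step maximizes the $\Sigma^{-1}$ terms and the $\sigma^{-2}$ terms separately. ∎

For $r=1$, write $w,k,m,\hat m$ for $W,K,M,\hat M$, and let a prime denote the next iterate. Then $v'=\hat v/|\hat v|$, $b'=|\hat v|\hat b$ and $\lambda'=|\hat v|^2\hat\lambda$. Define

$$y=v^TRv,\quad h=\frac{|b|^2}\lambda,\quad \eta=\frac{|b|^2}m=\frac h{1+h},\quad e=\langle b,Cv-b\rangle,\quad x=\frac{ke}{|b|^2}.$$

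From (3),

$$\eta'=|\hat b|^2/\hat m,\qquad m'=|N|^2/\hat m,\qquad |b'|=\eta'|N|/|\hat b|. \tag{8}$$

Also $b_t=Ca_t$, where $a_0=v_0$ and $a'=|\hat v|\hat a$ with $\hat a=(1-k)a+kv$. In this notation $N=D\hat a+kRv$. Since $m_0=\|S\|$, the relations $m\le\|S\|$ and $p\sigma^2=\operatorname{tr}S-m$ hold at $t=0$ as well.

The second lemma shows that each step increases $\log h$ in proportion to its size. Lemma 1 then bounds the sum of the step sizes.

**Lemma 2** *Let $r=1$ and $D\succ0$, and assume (A) and (B). Then every step is defined, and*

$$e\ge0,\quad|\hat b|\ge|b|,\quad\lambda\le\lambda_0,\quad w\ge\sigma_*^2,\quad|\hat v|\ge\eta'\ge\eta\ge\eta_0.$$

*Moreover,*

$$\frac{h'}h=\frac{|\hat b|^2/|b|^2}{1-k(1-y/w)}\ge\frac{(1+x)^2}{1-\gamma k}, \tag{9}$$

$$\sum_{i<t}\{\gamma k_i+2\log(1+x_i)\}\le\log(h_t/h_0)\le\log(1+Jt). \tag{10}$$

PROOF. We use induction on the statements $e\ge0$ and $\eta\ge\eta_0$, which hold at $t=0$. They give $\lambda=(1-\eta)m\le\lambda_0$, and hence $k\le k_0$. They also give $|b|^2\le|Cv|^2\le\|D\|$. Therefore

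$$w=(\operatorname{tr}S-|b|^2)/p+(1-1/p)\lambda\ge\sigma_*^2, \tag{11}$$

and so $1-y/w\ge\gamma$.

Put $\psi=(1-k)w+ky$. Then $\hat\lambda=k\psi$ and $\lambda=kw$. Since $|\hat b|/|b|\ge\langle b,\hat b\rangle/|b|^2=1+x$, we obtain (9) and $\eta'\ge\eta$. Next,

$$\langle\hat b,Cv\rangle-|\hat b|^2=(1-k)(e+k|Cv-b|^2)\ge0.$$

Thus $\langle\hat v,v\rangle\ge(|\hat b|^2+ky)/\hat m\ge\eta'>0$, and the step is defined.

It remains to prove $e'\ge0$. Let $z=\psi\hat v$. The identity $C^T\hat b=\hat m\hat v-kRv$ gives

$$e'=\langle\hat b,C\hat v\rangle-|\hat b|^2|\hat v|^2=\hat\lambda|\hat v|^2-k\langle\hat v,Rv\rangle=(k/\psi)\{|z|^2-\langle z,Rv\rangle\}.$$

The component $z_1=\langle z,v\rangle$ satisfies

$$z_1\ge\eta'\psi+(1-\eta')y=y+\eta'(1-k)(w-y).$$

Since $(\rho_+I-R)(R-\rho_-I)\succeq0$, we also have

$$|Rv-yv|^2\le(\rho_+-y)(y-\rho_-)\le(w-y)\,y\,(1-\rho_-/\rho_+).$$

Minimizing over the component of $z$ orthogonal to $v$ yields

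$$\begin{aligned}|z|^2-\langle z,Rv\rangle&\ge z_1(z_1-y)-\tfrac14|Rv-yv|^2\\&\ge y(w-y)\{\eta_0(1-k_0)-\tfrac14(1-\rho_-/\rho_+)\}.\end{aligned}$$

The last expression is nonnegative by (B), which completes the induction. Finally, (10) follows from (9) and Lemma 1, because $\|H\|=h$. ∎

## C Proof of Theorem 1

Here $\lesssim$ and $\gtrsim$ hide constants depending only on $\Lambda$. For matrices they refer to the positive semidefinite order.

By Lemma 1, $\|M_t\|\le2\Lambda$, $\sigma_t^2\in[1/\Lambda,\Lambda]$ and $\|H_t\|\le\Lambda^2(t+1)$. Since $B^TB\preceq\|H\|\Sigma$,

$$\Sigma_t\gtrsim M_t/(t+1). \tag{12}$$

The matrices $Z$ and $\partial_\Sigma\ell=\frac12W^{-1}(Z-W)W^{-1}$ have bounded operator norm. Writing the conditional mean of $U$ as $YB+(XV-YB)K$ gives

$$\hat M\preceq2B^TB+2\|Z\|K^2+\sigma^2K\lesssim M,$$

because $K^2\preceq K\preceq\Sigma/\sigma^2$.

Let $Q$ be the expected complete log likelihood per observation, formed at $\theta_t$. Up to a constant, its value at $(\tilde B,\tilde V,\tilde\Sigma,\tilde\sigma^2)$ satisfies

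$$-2Q=p\log\tilde\sigma^2+\frac{\operatorname{tr}(S-2N\tilde V^T+\tilde V\hat M\tilde V^T)}{\tilde\sigma^2}+\log\det\tilde\Sigma+\operatorname{tr}\tilde\Sigma^{-1}\{\hat\Sigma+(\hat B-\tilde B)^T(\hat B-\tilde B)\}.$$

By the information inequality, $\ell-Q$ is minimized at $\theta_t$. So $\ell$ and $Q$ have the same gradient there. Moreover, $\ell(\theta_{t+1})-\ell(\theta_t)$ is at least the gain from maximizing $Q$ over any one block of parameters.

Let $\varphi(z)=z-1-\log z$. The gains for the blocks $B$, $V$, $\Sigma$ and $\sigma^2$ are

$$\tfrac12\|\partial_B\ell\,\Sigma^{1/2}\|_F^2,\quad \tfrac{\sigma^2}2\|\partial_V\ell\,\hat M^{-1/2}\|_F^2,\quad \tfrac12\operatorname{tr}\varphi(I+2\Sigma^{1/2}\partial_\Sigma\ell\,\Sigma^{1/2}),\quad \tfrac p2\varphi\Big(1+\tfrac{2\sigma^2}p\partial_{\sigma^2}\ell\Big). \tag{13}$$

The matrix argument of $\varphi$ is bounded. The scalar argument equals $\operatorname{tr}(S-2NV^T+V\hat MV^T)/(p\sigma^2)$. It is at most $2(\operatorname{tr}S+\operatorname{tr}\hat M)/(p\sigma^2)$, so it is bounded too. Now use $\varphi(z)\ge(z-1)^2/\{2\max(1,z)^2\}$, together with (12) and $\hat M\lesssim M$. We obtain

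$$\ell(\theta_{t+1})-\ell(\theta_t)\gtrsim G(\theta_t)^2/(t+1). \tag{14}$$

By (2), every parameter satisfies

$$-2\ell-p\log2\pi\ge p\log\sigma^2+p\sigma_0^2/\sigma^2\ge p\log\sigma_0^2+p.$$

Comparing this with the value at (4) gives

$$\max\ell-\ell(\theta_0)\le\tfrac r2\{1+\log(1+\|\Sigma_0\|/\sigma_0^2)\}\lesssim r. \tag{15}$$

Summing (14) over $t<T$ proves the theorem. ∎

## D Proof of Theorem 2

We first take $r=1$. The idea is to keep the loading spread over distinct eigenvalues of $D$ while it moves slowly through the spectrum.

**The data.** Let $\nu=\max(8,\lceil8\sqrt{\log T}\rceil)$ and $p=q=\nu+1$. For $j=0,\dots,\nu$, put $d_j=(9/8)^{j/\nu}$. Let $u$ be the unit vector with $u_j$ proportional to $\exp(-j^2)$, so that $u_j\le\exp(-j^2)$.

In $\mathbb R^{p+2}$, choose the columns of $Y$ and a vector $f$ to be centered, mutually orthogonal and of squared length $n$. Set

$$X=YC+fu^T/2,\qquad C=\operatorname{diag}(\sqrt{d_j}).$$

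Then $D=\operatorname{diag}(d_j)$ and $R=uu^T/4$.

We have $S\succeq I$ and $\mu:=\|S\|\in[5/4,11/8]$. Hence $\sigma_*^2\ge\sigma_0^2\ge1/2$, $|b_0|\ge1$ and $\lambda_0\in[1/8,1/4]$. It follows that $\eta_0\ge4/5$, $k_0\le1/3$, $\gamma\ge1/2$ and $J\le1$. The data are therefore $8$-regular and satisfy (A) and (B). By (10),

$$\sum_{i<t}k_i\le2\log(1+t). \tag{16}$$

**Shape of the iterates.** Consider nonzero vectors with coordinates $u_jP(d_j)$, where $P$ is a power series with nonnegative coefficients that converges at $9/8$. The vector $v_0=\frac14\langle u,v_0\rangle(\mu I-D)^{-1}u$, taken with positive sign, has this form. The form is preserved by $D$, by $R$ and by positive linear combinations. Thus every $a_t$ and $v_t$ has it.

The function $P$ is nondecreasing, and $P(d_{j-1})P(d_{j+1})\ge P(d_j)^2$ by the Cauchy–Schwarz inequality. Therefore

$$v_{t,1}\ge \exp(-1)\,v_{t,0},\qquad v_{t,j-1}v_{t,j+1}\ge \exp(-2)\,v_{t,j}^2\quad(0<j<\nu). \tag{17}$$

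**Speed of the iterates.** Let $\|z\|_*=\max_j|z_j|/u_j$ and $\chi=\|b\|_*/|b|\ge1$. The formula for $v_0$ gives $\|v_0\|_*\le2$ and $\chi_0\le3$.

Both terms of $N=C\hat b+kRv$ have positive coordinates, so $|N|$ is at least the length of each. By (8), $|b'|\ge\eta'\ge4/5$. Also,

$$\|v'\|_*\le\frac{\|C\hat b\|_*}{|C\hat b|}+\frac{\|Rv\|_*}{|Rv|}\le\sqrt{9/8}\,\chi'+1\le3\chi'.$$

Since $|\hat b|\ge|b|\ge4/5$, it follows that

$$\chi'\le\chi+k\cdot\sqrt{9/8}\cdot3\chi\cdot\tfrac54\le(1+4k)\chi.$$

By (16), $v_{t,j}\le9(1+t)^8\exp(-j^2)$. For $t<T\le\exp(\nu^2/64)$, this gives

$$v_{t,j}^2\le81\exp(-\nu^2/4)<10^{-4}/(\nu+1)\qquad(j\ge\nu/2). \tag{18}$$

**The likelihood gap.** By (18), $v_t^TDv_t\le\sqrt{9/8}+10^{-3}\le\|D\|-0.06$. Since $\sigma_*^2\le11/8$, formula (7) gives

$$\max\ell-\ell(\theta_t)\ge\tfrac p2\log\{1+0.06/(p\sigma_*^2)\}\ge1/50.$$

**The gradient.** By (18), the largest coordinate of $v_t$ is not the last one. By (17), it has a neighbor at least $\exp(-1)$ times as large. Hence every $v_{t,j}^2$ is at most $1/(1+\exp(-2))<0.89$.

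The $d_j$ are separated by at least $1/(9\nu)$, so at most one of them is at distance less than $1/(18\nu)$ from $v_t^TDv_t$. Consequently

$$|(I-v_tv_t^T)Dv_t|^2=\sum_jv_{t,j}^2(d_j-v_t^TDv_t)^2\ge\frac{0.11}{(18\nu)^2}. \tag{19}$$

Along the iteration, $m\in[16/25,11/8]$, $w\in[1/2,2]$ and $w-y\ge1/4$. The derivatives are

$$\partial_b\ell=\frac{Cv-b}w,\qquad\partial_\lambda\ell=\frac{y+|Cv-b|^2-w}{2w^2},\qquad\partial_v\ell=\frac{N-\hat mv}{\sigma^2}.$$

We may suppose that $G$ is below a small absolute constant, since otherwise there is nothing to prove. The first formula gives $|Cv-b|=O(G)$. The second then shows that $|\partial_\lambda\ell|$ is bounded away from zero, so $\lambda$ and $k$ are $O(G^2)$. Thus

$$N=Dv+(1-k)C^T(b-Cv)+kRv=Dv+O(G).$$

The third formula now gives $|(I-vv^T)Dv|=O(G)$. By (19), $G^2\ge c/\nu^2$. Since $\nu^2=O(\log T)$, the rank-one case is proved.

**General rank.** Use $r$ copies of the construction, with all columns of the copies of $Y$ and $f$ centered and mutually orthogonal. This is possible with $n=r(\nu+1)+r+1$. The matrices $C$ and $R$ are block diagonal. The top eigenvalue of each block of $S$ is simple, by the formula for $v_0$.

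By (3) and (4), the iterates are $(I_r\otimes b_t,\ I_r\otimes v_t,\ \lambda_tI_r,\ \sigma_t^2)$, up to a rotation of the latent coordinates. Such rotations preserve $\ell$ and $G$. Both $G^2$ and the likelihood gap are $r$ times their rank-one values. ∎

## E Proof of Proposition 2

At a point satisfying (5), the optimality conditions give $\partial_B\ell=0$, $\partial_{\sigma^2}\ell=0$ and $\partial_\Sigma\ell\,\Sigma^{1/2}=0$. Substitution in (3) gives $\hat B=B$ and $\hat\Sigma=\Sigma$, so $\hat M=M$. If $Mz=0$, then $Bz=0$ and $Kz=0$, and so $Nz=0$. Hence $M\succ0$ when $N$ has rank $r$.

The bound for the $V$ block in (13) extends to singular $\Sigma$ by continuity. It gives

$$\ell(B,\hat V,\Sigma,\sigma^2)-\ell(\theta)\ge\sigma^2G(\theta)^2/2.$$

The next iterate maximizes $\ell$ among parameters whose loadings have the column space of $\hat V$, so it gains at least this much. By (5), $\sigma^2\ge\sigma_0^2$. The first iterate has likelihood at least that of (4). Summing and using (15) proves the rate. Under (A), $K=0$ and $N=DV$. ∎

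## F Proof of Proposition 3

Lemma 2 shows that all steps are defined. Write $D=dI+\Gamma$, where $d$ is the smallest eigenvalue of $D$ and $0\preceq\Gamma\preceq d\delta I$. For a vector $z$ with $z_\parallel=\langle z,v_0\rangle>0$, let $\xi(z)=\tan\angle(z,v_0)$. By the triangle inequality, $\xi$ of a sum of such vectors is at most the average of their values of $\xi$, weighted by their parallel components.

Fix $t$ for which the stated bound is at most $1/2$. In particular $\delta\le1/8$. Put $\kappa=kv_\parallel/\hat a_\parallel$ and $\Xi_i=4\delta\sum_{j<i}\kappa_j$. We prove by induction on $i\le t$ that $a_i$ and $v_i$ have positive parallel components, and that

$$\xi(a_i)\le\Xi_i,\qquad\xi(v_i)\le\Xi_i+4\delta\le4\delta\{1+3\gamma^{-1}\log(1+Ji)\}. \tag{20}$$

This holds at $i=0$. Suppose that it holds up to some $i<t$, and drop the index $i$.

**The step size.** Both $\xi(a)$ and $\xi(v)$ are at most $1/2$. Hence $\langle a,v\rangle\ge\frac35|a|$ and $|a|\le\frac{\sqrt5}2a_\parallel$. It follows that

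$$1+\frac e{|b|^2}=\frac{a^TDv}{a^TDa}\ge\frac{3/5-\delta}{(1+\delta)|a|}\ge\frac{v_\parallel}{3a_\parallel}.$$

The function $g(z)=kz/(1-k+kz)$ is increasing and concave, with $g(0)=0$. Therefore

$$\kappa=g(v_\parallel/a_\parallel)\le3g(1+e/|b|^2)=3\,\frac{k+x}{1+x}\le3\{k+\log(1+x)\}.$$

Together with (10), this proves the last inequality of (20) at $i+1$.

**The coefficient.** We have $\xi(a')=\xi(\hat a)\le(1-\kappa)\xi(a)+\kappa\xi(v)\le\Xi_{i+1}$.

**The loading.** Since $R=S-dI-\Gamma$,

$$N=N^\circ+(1-k)\Gamma a,\qquad N^\circ=d\hat a+k(S-dI)v.$$

The matrix $S-dI$ is nonzero and positive semidefinite, with leading eigenvector $v_0$, so it does not increase $\xi$. With $\varpi=d\hat a_\parallel/N^\circ_\parallel\in(0,1]$, we get

$$\xi(N^\circ)\le\varpi\,\xi(a')+(1-\varpi)\xi(v)\le1/2.$$

The remainder has length at most $\iota N^\circ_\parallel$, where $\iota=\frac{\sqrt5}2\delta\varpi<1/4$. Thus

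$$\xi(v')\le\frac{\xi(N^\circ)+\iota}{1-\iota}\le\xi(N^\circ)+2\iota\le\varpi\{\xi(a')+4\delta\}+(1-\varpi)\xi(v)\le\Xi_{i+1}+4\delta.$$

This completes the induction. ∎

## G Proof of Theorem 3

Write $P=v_*v_*^T$ and $\omega=1-1/p$. Condition (6) implies $n^{-1/3}\ll\alpha\ll1$ and $1/n\ll\beta\ll\alpha^2$.

**Step 1: The sample moments.** The rows of $\sqrt n(C-b_*v_*^T)$ are independent $\mathcal N_p(0,I+\lambda_*P)$ vectors. The matrix $nR$ is Wishart with the same covariance and $n-q$ degrees of freedom. Hence

$$D=\alpha I+(\beta+\alpha\lambda_*)P+O_P(\sqrt q/n+\sqrt{\beta/n}),\qquad R=(1-\alpha)I+O_P(n^{-1/2}).$$

By (6), on events of probability tending to one,

$$D=\alpha I+\beta P+o(\beta),\qquad R=(1-\alpha)I+o(\alpha), \tag{21}$$

with deterministic error bounds.

Moreover, $\sqrt n(S-I)=\sqrt n\{R-(1-\alpha)I\}+o_P(1)$. By the central limit theorem, this converges to an orthogonally invariant Gaussian symmetric matrix, whose eigenvalues are almost surely simple. The line spanned by $v_0$ is therefore asymptotically uniform.

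From now on we work on the events in (21). There $D\succ0$, and

$$\sigma_*^2=1-\alpha/p+o(\alpha),\quad\sigma_0^2\to\omega,\quad\lambda_0\to1,\quad h_0\sim\eta_0\sim\alpha,$$

$$\gamma\sim\omega\alpha,\quad\delta\sim\beta/\alpha,\quad J\to1/\omega.$$

Since $1-\rho_-/\rho_+=o(\alpha)$, both (A) and (B) hold for large $n$. Part (a) follows from Proposition 1 and (21).

Because $\delta/\gamma\sim1/L_n$, Proposition 3 gives

$$\max_{t\le T_n}|v_t-v_0|\to0\qquad\text{whenever }\log T_n\ll L_n. \tag{22}$$

This proves part (b) for $s=0$.

**Step 2: Pointwise bounds.** Let $d\sim\alpha$ be the smallest eigenvalue of $D$. The vector $\hat b$ lies in the column space of $C$, and $\hat m\ge k\sigma_0^2$. So (8) gives

$$\sqrt{m'}\ge\sqrt{d\eta_0}-\sqrt k\,\rho_+/\sigma_0.$$

Put $\bar k=d\eta_0\sigma_0^2/(4\rho_+^2)$. If $k\le\bar k$, then $|b'|^2=\eta'm'\ge d\eta_0^2/4$. If $k>\bar k$, then Lemma 2 gives

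$$|b'|^2\ge\eta_0^2|b|^2=\eta_0^2h\lambda\ge\eta_0^2h_0\bar k\sigma_0^2.$$

In both cases $|b'|^2$ is at least a constant multiple of $\alpha^5$. Hence $|b_t|\ge1/n$ for all $t$, once $n$ is large.

By (9), $h'-h\ge\gamma kh=\gamma|b|^2/w\ge n^{-3}$. Together with (10), this shows that uniformly in $t\ge1$,

$$h_t\ge t/n^3,\qquad k_t\le n^3/t,\qquad\log h_t=\log t+O(\log n). \tag{23}$$

**Step 3: Reduction to a flow.** Write $O^*(z)$ for a quantity bounded by $n^{c}z$ for all $t\ge n^{c}$, where $c$ is a fixed constant. Let

$$A=CC^T,\qquad z_t=b_t/|b_t|,\qquad\varrho_t=z_t^TAz_t\in[d,\|D\|].$$

By Step 2, $N_{t-1}/|\hat b_{t-1}|=C^Tz_t+O^*(1/t)$ and $\eta_t=1+O^*(1/t)$. Hence, by (8),

$$v_t=\varrho_t^{-1/2}C^Tz_t+O^*(1/t),\qquad|b_t|=\varrho_t^{1/2}+O^*(1/t). \tag{24}$$

Substituting into $\hat b=(1-k)b+kCv$ gives

$$\hat b_t/|b_t|=z_t+(k_t/\varrho_t)(A-\varrho_tI)z_t+O^*(t^{-2}).$$

The middle term is orthogonal to $z_t$, so $|\hat b_t|/|b_t|=1+O^*(t^{-2})$.

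Let $\Phi_\tau(z)=\exp(\tau A)z/|\exp(\tau A)z|$ on the unit sphere of the column space of $C$. This is the flow of Oja (1982). A Taylor expansion of $\Phi_\tau$ and the equality in (9) give

$$z_{t+1}=\Phi_{k_t/\varrho_t}(z_t)+O^*(t^{-2}),\qquad\log(h_{t+1}/h_t)=k_t(1-y_t/w_t)+O^*(t^{-2}). \tag{25}$$

Choose $T_1=n^{c_1}$, where the fixed integer $c_1$ is so large that all terms $O^*(1/T_1)$ are $o(\beta)$. By (22), $v_{T_1}=v_0+o(1)$.

For $t\ge T_1$, equations (11), (21), (23) and (24) give $w_t=1-\alpha/p+o(\alpha)$ and $y_t=1-\alpha+o(\alpha)$. Thus $1-y_t/w_t\sim\omega\alpha$ and $\varrho_t\sim\alpha$, uniformly in $t\ge T_1$. Summing the second relation in (25) and using (23), we find

$$\tau_t:=\sum_{i=T_1}^{t-1}\frac{k_i}{\varrho_i}=\{1+o(1)\}\,\frac{\log t+O(\log n)}{\omega\alpha^2}. \tag{26}$$

**Step 4: The case $0<s<\infty$.** By (26), $\beta\tau_{t_n}\to s$. The maps $\Phi_\tau$ form a semigroup. Each has Lipschitz constant at most $2\exp\{\tau(\|D\|-d)\}$, which is bounded for $\tau\le\tau_{t_n}$. Telescoping the first relation in (25) therefore gives

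$$z_{t_n}=\Phi_{\tau_{t_n}}(z_{T_1})+o(1).$$

The map $\Pi=D^{-1/2}C^T$ is an isometry from the column space of $C$ onto $\mathbb R^p$, and $\Pi A=D\Pi$. By (21) and (24), $v_t=\Pi z_t+o(1)$ uniformly in $t\ge T_1$. Since $\tau_{t_n}(D-\alpha I)=sP+o(1)$, we conclude that

$$v_{t_n}=\frac{\exp(sP)v_0}{|\exp(sP)v_0|}+o(1).$$

The matrix $\exp(sP)$ multiplies the component along $v_*$ by $e^s$ and fixes its orthogonal complement. The limit law now follows from Step 1.

**Step 5: The case $s=\infty$.** The Rayleigh quotient $z^TAz$ is nondecreasing along $\Phi_\tau$, because its derivative is $2\{|Az|^2-(z^TAz)^2\}$. By (25), $\varrho_{t+1}\ge\varrho_t-O^*(t^{-2})$. Also, uniformly in $t\ge T_1$,

$$\varrho_t=(\Pi z_t)^TD(\Pi z_t)=\alpha+\beta\langle v_t,v_*\rangle^2+o(\beta).$$

Fix $0<s'<\infty$ and let $t_n'=\lceil\exp(s'L_n)\rceil$. For large $n$ we have $T_1\le t_n'\le t_n$, and so

$$\langle v_{t_n},v_*\rangle^2\ge\langle v_{t_n'},v_*\rangle^2-o(1).$$

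Apply Step 4 to $t_n'$ and let $s'\to\infty$. Since $\vartheta<\pi/2$ almost surely, $\angle(v_{t_n},v_*)\to0$ in probability. ∎

## H Proof of Corollary 1

On the events in (21), the first inequality in (15) bounds the total increase of $n\ell$ by $cn$. The algorithm therefore stops within $T_n=1+cn/\zeta_n$ iterations. Since $\log T_n\ll L_n$, the result follows from (22) and the asymptotic uniformity of the line spanned by $v_0$. ∎
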